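\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent{\bf #1}}
\newcommand{\pf}[1]{\par\vspace{2mm}\noindent{\it #1}}
\newcommand{\gap}{\par\vspace{2mm}}

\begin{document}

\title{Communication Complexity over Lossy Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The overhead of a channel is the number of its uses needed to simulate, with bounded
error, the preparation of $k$ qubits in a state known to the sender and a subsequent
two-outcome measurement by the receiver. Communication is one-way, and the parties share
randomness but no entanglement. We determine how the overhead grows for the erasure and
amplitude-damping channels of fixed transmissivity $\eta$. It is linear in $k$ for
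$\eta>1/2$, quadratic up to logarithmic factors for $\eta=1/2$, and $2^{\Theta(\sqrt k)}$
for $0<\eta<1/2$. Thus, a superpolynomial advantage over classical communication survives
any fixed amount of pure loss, although the quantum capacity vanishes. The lower bounds
hold for arbitrary encodings. We also prove that, when a qubit channel is followed by
sufficiently strong loss, either the overhead is $2^{\Theta(\sqrt k)}$, or $O(n)$ classical
bits reproduce all the two-outcome statistics of $n$ uses with bounded error. The
depolarizing channel illustrates the second case.
\end{abstract}

\maketitle

In distributed computation, a few qubits can do the work of exponentially many classical
bits~\cite{buhrman}. Montina, Pfaffhauser and Wolf~\cite{mpw} measured this power by the
communication complexity of a channel, the least classical communication that reproduces
the preparation of a state, its transmission and its measurement. They reduced its
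evaluation to a minimax problem and worked out a noisy example, in which each use of the
channel is prepared and measured separately. A large advantage, however, needs many uses
together, and real links lose most of what is sent. This suggests putting the noisy channel
in the place of the classical one, and asking how many of its uses simulate the same process
for $k$ noiseless qubits. We call this number the overhead of the channel. It is the price
of running a one-way quantum protocol over the link.

The classical cost of $k$ noiseless qubits is now fairly well understood. An exact
simulation needs unbounded messages for $k\ge2$~\cite{degois}, but $O(k2^k)$ bits suffice on
average~\cite{castellano}. With bounded error, $\Omega(2^{k/2})$ bits are necessary in one-way
protocols~\cite{gavinsky} and $\Omega(2^{k/3})$ in interactive ones~\cite{klartag}. For noisy
channels, error correction gives a linear overhead if the quantum capacity is positive, and
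interaction extends this range~\cite{brassard}. Neither applies to a one-way link that loses
at least half of the signal, whose capacity is zero by
no-cloning~\cite{bds,giovannetti}. Yet a sender who knows the state can make copies of it, a
loophole also used in secret sharing~\cite{cakan}. Optical protocols tolerate loss in this
way, but they take $2^k$ modes~\cite{arrazola}. The recent bounds on the fidelity of
zero-capacity channels~\cite{kondra,castro} concern a single unknown state, so they do not
directly constrain such protocols.

In this paper, we show that the overhead of pure loss has three regimes: it is linear above
the no-cloning threshold, nearly quadratic at the threshold, and $2^{\Theta(\sqrt k)}$ below
it. The main work is in the lower bounds. We reduce an arbitrary protocol, in which the
sender's state is any function of her input and the receiver outputs a single bit, to an
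entanglement test that two receivers cannot both pass. We then prove a strong converse for
such tests, which is much stronger below the threshold than at it. Finally, we classify the
qubit channels whose advantage survives strong loss, and we illustrate the result with the
depolarizing channel of Ref.~\cite{mpw}.

The scenario is as follows. Alice is given the description of a state $|\phi\rangle$ of $k$
qubits, and Bob the description of a Hermitian operator $O$ with $\|O\|\le1$. They share a
random variable, but no entanglement, and there is no feedback. Alice prepares any state of
$n$ input systems and sends each of them through a channel $\cL$. Bob measures the $n$ outputs
jointly and announces $+1$ or $-1$.

\head{Definition.} The overhead $\cN_\cL(k)$ is the least $n$ for which some protocol outputs
$+1$ with a probability within $1/8$ of $(1+\langle\phi|O|\phi\rangle)/2$, for every $\phi$ and $O$.
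\gap

Any bounded-error one-way protocol that computes a Boolean function with $k$ qubits can
therefore be run with $O(\cN_\cL(k))$ uses of $\cL$. All channels are finite-dimensional,
$\log$ is in base $2$, and asymptotic notation refers to a fixed channel.

We first consider two models of pure loss with transmissivity $\eta$. The erasure channel
delivers its input with probability $\eta$, and otherwise delivers an orthogonal flag
$|e\rangle$. The amplitude-damping channel has Kraus operators
$|0\rangle\langle0|+\sqrt\eta|1\rangle\langle1|$ and $\sqrt{1-\eta}|0\rangle\langle1|$. For
$0<\eta<1/2$, we set
\begin{equation}
a\equiv\log\frac{1-\eta}{\eta}.
\end{equation}
The following protocol uses the fact that a single excitation survives with probability $\eta$,
however many positions it is spread over.

\head{Unary protocol.} Alice encodes $\phi$ in $\ell$ blocks of $b$ qubits with a shared,
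uniformly random stabilizer code. She sends each block through $2^b$ uses of the channel,
representing its $i$-th basis state by a single $1$ at position $i$. Bob regards a block as
erased if he finds no excitation, and decodes if the erasures are correctable. The round is
repeated with fresh copies of $\phi$ a number of times fixed in advance.

\head{Lemma 1.} Over the qubit erasure channel or the amplitude-damping channel, Bob can obtain
an exact copy of $\phi$ with probability at least $7/8$ from $O(k^2)$ uses if $\eta=1/2$, and
from $2^{(2+o(1))\sqrt{ak}}$ uses if $0<\eta<1/2$.

\pf{Proof.} With amplitude damping, each block arrives intact with probability $\eta$ and is
otherwise erased. Let $\Delta$ be the number of received blocks minus the number of erased
ones. A nontrivial Pauli operator commutes with the random stabilizer group with probability at
most $2^{k-\ell b}$, and the erased blocks support $2^{b(\ell-\Delta)}$ Pauli operators. So the
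erasures are correctable except with probability $2^{k-b\Delta}$. With
$j=\lceil(k+1)/b\rceil$, a round succeeds with probability at least
$\frac12\Pr[\Delta\ge j]$, and Bob knows whether it does.

For $\eta=1/2$, take $b=1$ and $\ell=j^2$. By the central limit theorem, a constant number of
rounds suffices. For $\eta<1/2$, take $b=\lceil\sqrt{ak}\rceil$ and $\ell=j/(1-2\eta)+O(1)$, of the
same parity as $j$. Stirling's formula gives
\begin{equation}\label{walk}
\Pr[\Delta=j]=\binom{\ell}{\frac{\ell+j}2}\eta^{\frac{\ell+j}2}(1-\eta)^{\frac{\ell-j}2}
=2^{-(a+o(1))j}.
\end{equation}
Thus, $2^{(a+o(1))j}$ rounds of $\ell2^b$ uses are enough, as claimed.

Over the erasure channel with $\eta=1/2$, the code qubits are sent directly. For $\eta<1/2$, Alice
replaces each position $i$ by the uniform superposition over its own group of $r=b^2$ positions.
Suppose that $r_i$ of them reach Bob, and let $|u_i\rangle$ be the normalized uniform
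single-excitation state on these. Let $r_*=\min_ir_i$. Bob applies the filter
$\sum_i\sqrt{r_*/r_i}\,|i\rangle\langle u_i|$, and declares an erasure if it fails or $r_*=0$. The
successful branch acts on the block as $\sqrt{r_*/r}$ times the identity. Hence the block arrives
intact with probability $\Ex\,r_*/r$, which is $\eta-O(b^{-1/2})$ by Hoeffding's bound. This
changes only the $o(1)$ in Eq.~(\ref{walk}). $\square$
\gap

The first main result says that no protocol does much better.

\head{Theorem 1.} Let $\cL$ be the qubit erasure channel or the amplitude-damping channel, and
let $Q$ be its quantum capacity. If $\eta>1/2$, then $\cN_\cL(k)=(1+o(1))k/Q$. If $\eta=1/2$, then
\begin{equation}
\Omega(k^2/\log^2k)\le\cN_\cL(k)\le O(k^2).
\end{equation}
If $0<\eta<1/2$, then
\begin{equation}\label{main}
\sqrt{ak}-O(1)\le\log\cN_\cL(k)\le(2+o(1))\sqrt{ak}.
\end{equation}
\gap

The protocols deliver the state itself, so the theorem also holds if Bob has to simulate
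measurements with any number of outcomes within variation distance $1/8$.

The consequence for communication complexity is as follows. Let Alice hold a unit vector in
$\mathbb R^{2^k}$, promised to lie either in Bob's half-dimensional subspace or in its orthogonal
complement. One measurement on $k$ qubits decides which, whereas any bounded-error classical
protocol needs $\Omega(2^{k/3})$ bits, even with interaction~\cite{klartag}. Thus, for every fixed
$\eta>0$, there is a promise problem that is solved by $n$ uses of the lossy channel and requires
$n^{\Omega(\log n)}$ classical bits. At $\eta=1/2$, where the quantum capacity is already zero, the
classical cost can be $2^{\Omega(\sqrt n)}$.

The lower bounds are instances of a general theorem. A channel is degradable if its output can
be processed into that of its environment, and antidegradable if the reverse is true. Our two
channels are degradable for $\eta\ge1/2$ and antidegradable for
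$\eta\le1/2$~\cite{bds,giovannetti}. An antidegradable channel can serve two receivers at once.
We need to quantify how much room it has to do so.

\head{Definition.} A cloning isometry for a channel $\cL$ from $A$ to $B$ is a Stinespring isometry
$U:A\to B\otimes B'\otimes G$ of $\cL$, with $B'$ a copy of $B$, such that $FU=U$. Here $F$ is the swap
of $B$ and $B'$, tensored with some Hermitian unitary on $G$. Let $E$ be the smallest subspace of
$B'\otimes G$ such that $B\otimes E$ contains the range of $U$. We denote by $K$ the compression of $F$ to
$B\otimes E$, and by $\Pi$ the projector onto the vectors fixed by $K$.
\gap

Every antidegradable channel has a cloning isometry. Indeed, it has a Stinespring isometry whose
marginals on $B$ and $B'$ are both $\cL$. We superpose this isometry and its swapped version,
labelling the two branches by an extra qubit in $G$ that $F$ flips. For the two models of loss
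with $\eta\le1/2$, the isometries given in the appendix have
\begin{equation}\label{kappa}
\|K-\Pi\|=\frac{\eta}{1-\eta}.
\end{equation}

\head{Theorem 2.} Let $\cL$ be a quantum channel.

(a) If $\cL$ is degradable and has quantum capacity $Q>0$, then $\cN_\cL(k)=(1+o(1))k/Q$.

(b) If $\cL$ is antidegradable, then $\cN_\cL(k)=\Omega(k^2/\log^2k)$.

(c) If $\cL$ has a cloning isometry with $\|K-\Pi\|\le\kappa$, where $0<\kappa<1$, then
\begin{equation}
\log\cN_\cL(k)\ge\sqrt{k\log(1/\kappa)}-O(1).
\end{equation}
\gap

Theorem~1 follows from Lemma~1, Theorem~2 and Eq.~(\ref{kappa}). The proof of Theorem~2 is in the
appendix, where the lower bounds are shown for a single Boolean promise problem, a bipartite
version of hidden matching~\cite{gavinsky}. A hybrid argument isolates a part of Bob's observable
that is bilinear in Alice's input. The matrix Khintchine inequality then removes Alice's encoding
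altogether, at the cost of a factor $O(n+k)$. What remains is a test on the channel output and a
reference system, which is passed with probability $\Omega(1/(n+k))$. It is almost impossible for
two receivers to pass it together. Analytic continuation from $K$ to $\Pi$ turns this fact into a
bound for a single receiver.

We now ask which channels behave like pure loss. We say that $\cL$ has a {\it coherent vacuum} if
there are orthonormal inputs $|0\rangle,|1\rangle$ and orthonormal outputs $|v_0\rangle,|v_1\rangle$ with
\begin{equation}\label{vac}
\langle v_1|\cL(|0\rangle\langle0|)|v_1\rangle=0,\quad
\langle v_1|\cL(|1\rangle\langle0|)|v_0\rangle\ne0.
\end{equation}
In words, there are no dark counts, and an excitation keeps some of its phase. Let $\cL_\eta$ denote
$\cL$ followed by an erasure channel of transmissivity $\eta$. Property~(\ref{vac}) passes from $\cL$ to
$\cL_\eta$ for every $\eta>0$. Zhu and Wang used a single-excitation encoding over a channel of this
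kind to prove superactivation~\cite{zhu}.

\head{Lemma 2.} If $\cL$ has a coherent vacuum, then $\cN_\cL(k)\le2^{O(\sqrt k)}$.

\pf{Proof.} Bob maps each output to a qubit, sending $v_0,v_1$ coherently to $|0\rangle,|1\rangle$ and resetting
their orthogonal complement to $|0\rangle$. The resulting qubit channel fixes $|0\rangle\langle0|$. So its Kraus
operators can be chosen such that one of them, $K_0$, fixes $|0\rangle$ and the others annihilate it. Then
$\alpha\equiv\langle1|K_0|1\rangle$ is the nonzero number in Eq.~(\ref{vac}).

Pad $\phi$ to $j$ blocks of $j=\lceil\sqrt k\rceil$ qubits, of total dimension $D=2^{j^2}$, and send each block in
unary. Bob reads a block if it has exactly one excitation, and otherwise replaces it by a fixed
state. The overall channel has a Kraus operator equal to $\alpha^j$ times the identity, so its
entanglement fidelity is at least $|\alpha|^{2j}$. Conjugation by a shared Haar-random unitary turns it
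into a depolarizing channel with a known visibility $v\ge|\alpha|^{2j}-D^{-2}$~\cite{twirl}. From
$O(v^{-2})$ repetitions, Bob estimates $\langle\phi|O|\phi\rangle$ to any constant accuracy and draws his output
accordingly. The total number of uses is $O(j2^j|\alpha|^{-4j})$. $\square$
\gap

The opposite behavior comes from estimating Bob's observable from local measurements of the
input, as with classical shadows~\cite{huang}. Unbiased estimators that do not increase the
variance were used in Ref.~\cite{zhu} to compare a channel with its environment. We apply the
same idea to a measurement. Let $V$ be a Stinespring isometry of $\cL$. Suppose that a finite POVM
$\{G_z\}$ and Hermitian operators $D_z$, not necessarily positive, satisfy
$\cL(\rho)=\sum_z\Tr(G_z\rho)D_z$. Suppose also that, for some $\Lambda\ge1$,
\begin{equation}\label{dom}
\sum_z\Big\|\sum_i\Tr(D_zX_i)\sqrt{G_z}\psi_i\Big\|^2\le\Lambda\Big\|\sum_iX_iV\psi_i\Big\|^2
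\end{equation}
for all finite families of output operators $X_i$ and input vectors $\psi_i$.

\head{Lemma 3.} Under these assumptions, if $\eta\le1/\Lambda$, then $O(n/\delta^2)$ bits of one-way classical
communication simulate within error $\delta$ any preparation sent through $\cL_\eta^{\otimes n}$ and followed by
any joint two-outcome measurement.

\pf{Proof.} We may assume that Bob's observable is block diagonal in the erasure flags. For one
use, such an operator is a pair $(X,y)$, where the number $y$ is its value on the flag. Define
\begin{equation}
f_z(X,y)=y+\eta\Tr[D_z(X-y)].
\end{equation}
If $z$ is obtained by measuring the input with $\{G_z\}$, the mean of $f_z$ is the expectation of $(X,y)$
at the output of $\cL_\eta$. Given a finite family, set $u=\sum_iy_i\psi_i$ and $\xi=\sum_i(X_i-y_i)V\psi_i$.
Expanding the square and using Eq.~(\ref{dom}), we get
\begin{align}
&\sum_z\Big\|\sum_if_z(X_i,y_i)\sqrt{G_z}\psi_i\Big\|^2\nonumber\\
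&\quad\le\|u\|^2+2\eta\,{\rm Re}\langle Vu|\xi\rangle+\eta\|\xi\|^2\nonumber\\
&\quad=(1-\eta)\Big\|\sum_iy_i\psi_i\Big\|^2+\eta\Big\|\sum_iX_iV\psi_i\Big\|^2.
\end{align}
This is an inequality between positive semidefinite forms in $\sum_i(X_i,y_i)\otimes\psi_i$, so it passes
to tensor powers. Evaluate the $n$-th power on $Z\otimes\psi$, where $Z$ is Bob's observable and $\psi$ is a
pure input. It says that the unbiased estimator $(f_{z_1}\otimes\dots\otimes f_{z_n})(Z)$ has second moment at
most $\langle Z^2\rangle\le1$. Mixed inputs follow by linearity. Alice sends $\lceil\delta^{-2}\rceil$ independent samples
of $(z_1,\dots,z_n)$. Bob averages the estimates, clips the result to $[-1,1]$, and outputs a sign with
that mean. $\square$
\gap

For qubit channels, the two lemmas cover all cases.

\head{Theorem 3.} Let $\cL$ be a channel from a qubit to a qubit.

(a) If $\cL$ has a coherent vacuum, then $\cN_{\cL_\eta}(k)=2^{\Theta(\sqrt k)}$ for every $0<\eta<1/2$.

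(b) Otherwise, there is an $\eta_0>0$ such that the conclusion of Lemma~3 holds for all $\eta\le\eta_0$. In
particular, $\cN_{\cL_\eta}(k)=\Omega(2^{k/2})$ for these $\eta$.

In higher dimensions, (a) remains true, and the conclusion of (b) holds whenever the Choi matrix
of $\cL$ has full rank.
\gap

The proof is in the appendix. In case (b), the channel saves at most a constant factor in the
bounded-error one-way communication of any Boolean function, partial or total.

As an illustration, consider the depolarizing channel that shrinks the Bloch vector by a factor
$0\le\gamma<1$. With the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$, take
\begin{equation}
G_{s,\pm}=\frac{1\pm\sigma_s}6,\qquad D_{s,\pm}=\frac{1\pm3\gamma\sigma_s}2.
\end{equation}
By linearity, it suffices to check Eq.~(\ref{dom}) for $X_0=1$ and $X_s=\sigma_s$. Let $\chi=\sum_s\sigma_s\psi_s$
and $S=\sum_s\|\psi_s\|^2$, with $s=1,2,3$. The left-hand side and the squared norm on the right are,
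respectively,
\begin{align}
&\|\psi_0+\gamma\chi\|^2-\gamma^2\|\chi\|^2+3\gamma^2S,\\
&\|\psi_0+\gamma\chi\|^2+\gamma(1-\gamma)\|\chi\|^2+(1-\gamma)S.
\end{align}
So $\Lambda=\max\{1,3\gamma^2/(1-\gamma)\}$ works, and $O(n)$ bits simulate $n$ uses whenever
\begin{equation}
3\gamma^2\eta\le1-\gamma.
\end{equation}
For $\gamma=0.99$, this holds beyond about $25$~dB of loss. For $\gamma=1$, no finite loss removes the
superpolynomial advantage. The absence of feedback matters here. If $\gamma>1/3$, the channel
distributes distillable entanglement for every $\eta>0$~\cite{bdsw}, so $O(k)$ uses suffice with
two-way classical communication.

In conclusion, we have determined the growth of the cost of one-way quantum communication over a
link with pure loss. Above the no-cloning threshold, the quantum capacity is the optimal rate
even when the sender knows the state and the receiver needs only one bit. At the threshold and
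below it, the capacity is zero, but the overhead is $k^{2-o(1)}$ and $2^{\Theta(\sqrt k)}$, respectively, far
less than the classical cost. For a general qubit channel under strong loss, this advantage
survives exactly when the channel has a coherent vacuum.

Our bounds leave a factor $2$ in Eq.~(\ref{main}) and a factor $\log^2k$ at the threshold. A larger
question is also open. Theorem~1 limits the simulation of noiseless qubits, and of hidden matching
in particular. It does not exclude a greater advantage for some other problem tailored to the
lossy channel. We have not proved that $n^{O(\log n)}$ classical bits simulate, with bounded error,
every protocol with $n$ uses of pure loss at $\eta<1/2$.

\appendix
\section{Appendix}

We write $\Phi$ for the adjoint of $\cL^{\otimes n}$, extended by the identity map on any reference system. Let
$d=(\dim A)^n$ and
\begin{equation}
\tau=\frac1{32\ln(2^kd)},\qquad 1/\tau=O(n+k).
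\end{equation}
If $2^k\tau^2\le1$, then $n=\Omega(2^{k/2})$ and all the lower bounds of Theorem~2 hold. So we assume
$2^k\tau^2>1$.

The matching problem is as follows. Let $m=2^{k-2}$. Alice has $x,x'\in\{\pm1\}^{2m}$. Bob has a set of $m$
edges $(i,j)\in\{1,\dots,2m\}^2$, with all $i$ distinct and all $j$ distinct, and a label $w_{ij}=\pm1$ on each
edge. It is promised that $w_{ij}=c\,x_ix'_j$ on every edge, and Bob must output the sign $c$. Take
\begin{align}
|\phi\rangle&=(4m)^{-1/2}\sum_i\big(x_i|i,0\rangle+x'_i|i,1\rangle\big),\\
O&=\sum_{{\rm edges}}w_{ij}\big(|i,0\rangle\langle j,1|+|j,1\rangle\langle i,0|\big).
\end{align}
Then $\|O\|=1$ and $\langle\phi|O|\phi\rangle=c/2$. Hence $\cN_\cL(k)$ uses solve the problem with probability at
least $5/8$.

\head{Lemma 4.} Suppose that $n$ uses of $\cL$ solve the matching problem with probability at least $5/8$,
and $2^k\tau^2>1$. Then there are an integer $M$ with $m<M\le2m$ and Hermitian operators $Y_{ij}$ on
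$B^{\otimes n}$, $1\le i,j\le M$, such that
\begin{equation}\label{Y}
\sum_{ij}Y_{ij}^2\le M,\qquad\|\Phi(W)\|\ge2\tau,
\end{equation}
where $W=M^{-1}\sum_{ij}|i\rangle\langle j|\otimes Y_{ij}$.

\pf{Proof.} Choose $x$, $x'$ and an ordered list of $m$ disjoint edges uniformly. Label the first $h$ edges
by $c\,x_ix'_j$ and the others by independent uniform signs. Give Bob the labelled edges without their
order. Let $f_c(h)$ be $c$ times his mean output. We have $f_c(m)\ge1/4$ and $f_+(0)+f_-(0)=0$. So we can
fix $c$ with $f_c(m)-f_c(0)\ge1/4$.

Consider the step from $h$ to $h+1$. Condition on the shared randomness, the first $h$ edges, and the
values of $x,x'$ at their endpoints. There remain $M=2m-h$ vertices on each side and a set $S$ of
$r=m-h$ edges. Bob's observable is a Hermitian contraction $Z_{S,w}$ that depends only on $S$ and its
labels $w$. For $e\in S$, let $\hat Z_S(e)=\Ex_w[w_eZ_{S,w}]$, with $w$ uniform. Parseval's identity gives
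$\sum_{e\in S}\hat Z_S(e)^2\le1$.

The $(h+1)$-th edge $e$ is uniform in $S$, and uniform among the $M^2$ remaining pairs. Define
\begin{equation}
Y_{ij}=\sqrt{r/M}\;\Ex\big[\hat Z_S(e)\,\big|\,e=(i,j)\big].
\end{equation}
By operator convexity of the square, $\sum_{ij}Y_{ij}^2\le(r/M)M^2/r=M$. Fixing the label of $e$ to
$c\,x_ix'_j$ adds $c\,x_ix'_j\hat Z_S(e)$ to the average of $Z_{S,w}$. Alice's state does not depend on $S$ or $e$.
Hence the conditional increment of $f_c$ is at most
\begin{equation}
\frac1{\sqrt{rM}}\cdot\frac1M\,\Ex_{x,x'}\Big\|\sum_{ij}x_ix'_jH_{ij}\Big\|,\quad H_{ij}\equiv\Phi(Y_{ij}).
\end{equation}
The weights satisfy $\sum_h(rM)^{-1/2}\le m^{-1/2}\sum_{r=1}^mr^{-1/2}\le2$. So, for some $h$ and some
conditioning,
\begin{equation}\label{chaos}
\Ex_{x,x'}\Big\|\sum_{ij}x_ix'_jH_{ij}\Big\|\ge M/8.
\end{equation}

We use the matrix Khintchine inequality (Theorem~4.1.1 of Ref.~\cite{tropp}). For independent uniform
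signs $x_i$ and $d_1\times d_2$ matrices $C_i$, it states that
$\Ex\|\sum_ix_iC_i\|\le\sqrt{2\nu\ln(d_1+d_2)}$, where $\nu$ is the larger of $\|\sum_iC_i^\dagger C_i\|$ and
$\|\sum_iC_iC_i^\dagger\|$. As in Ref.~\cite{haagerup}, we apply it twice. Put
$C_j=\sum_i|i\rangle\otimes H_{ij}$ and $L=\ln(2^kd)$. Averaging over $x$ bounds the left-hand side of
Eq.~(\ref{chaos}) by $\sqrt{2L}\,\Ex_{x'}\|\sum_jx'_jC_j\|$. Next,
$\sum_jC_j^\dagger C_j=\sum_{ij}H_{ij}^2\le M$ by the Kadison-Schwarz inequality, and
$\sum_jC_jC_j^\dagger=M^2\Phi(W)\Phi(W)^\dagger$. Averaging over $x'$ gives
\begin{equation}
M/8\le2L\max\{\sqrt M,\,M\|\Phi(W)\|\}.
\end{equation}
That is, $2\tau\le\max\{M^{-1/2},\|\Phi(W)\|\}$. Our assumption gives $M^{-1/2}<2\tau$, and Eq.~(\ref{Y})
follows. $\square$
\gap

Let $P$ be a projector on $R\otimes B^{\otimes n}$, where $R$ is a reference system. Let $P'$ be the same operator on
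$R\otimes B'^{\otimes n}$. We call $P$ {\it $\mu$-exclusive} if
\begin{equation}\label{excl}
\|P'(X\otimes X')P\|\le\mu
\end{equation}
for all unitaries $X$ on $B^{\otimes n}$ and $X'$ on $B'^{\otimes n}$.

\head{Lemma 5.} Under the assumptions of Lemma~4, there is a $\mu$-exclusive projector $P$ with
$\mu=2^{2-k}/\tau^2$ and $\|\Phi(P)\|\ge\tau$.

\pf{Proof.} Let $u=\sum_l|l\rangle\otimes u_l$ and $v=\sum_i|i\rangle\otimes v_i$ be unit vectors. By the Cauchy-Schwarz
inequality, $\|Wu\|^2\le M^{-1}\sum_{il}\|Y_{il}u_l\|^2\le1$, so $\|W\|\le1$. Let $W'$ and $Y'_{ij}$ be the copies of $W$
and $Y_{ij}$ for the second receiver. Operators of different receivers commute, so
\begin{multline}
\langle v|W'(X\otimes X')W^\dagger|u\rangle\\
=M^{-2}\sum_{ijl}\big\langle Y_{lj}X^\dagger v_i\,\big|\,Y'_{ij}X'u_l\big\rangle.
\end{multline}
By Eq.~(\ref{Y}), both $\sum_{ijl}\|Y_{lj}X^\dagger v_i\|^2$ and $\sum_{ijl}\|Y'_{ij}X'u_l\|^2$ are at most $M$. Hence
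$\|W'(X\otimes X')W^\dagger\|\le1/M$.

Let $P_1$ and $P_2$ project onto the right and left singular vectors of $W$ with singular values
greater than $\tau$. We can write $P_1=JW=W^\dagger J^\dagger$ with $\|J\|\le1/\tau$. So $P_1$ satisfies Eq.~(\ref{excl})
with the constant $1/(M\tau^2)\le\mu$. The same holds for $P_2$, since $W^\dagger$ is obtained by exchanging $Y_{ij}$
and $Y_{ji}$. Finally, $\|W-P_2WP_1\|\le\tau$, and the Stinespring form of $\Phi$ gives
\begin{equation}
2\tau\le\|\Phi(W)\|\le\tau+\sqrt{\|\Phi(P_1)\|\,\|\Phi(P_2)\|}.
\end{equation}
One of the two projectors is as required. $\square$
\gap

The next lemma is the strong converse. Part (a) is a variant, for exclusive projectors, of the
converse of Kondra {\it et al.}~\cite{kondra}, from which we take the idea of a low-degree
approximation. The deformation used in part (b) was suggested by Friedgut's spectral treatment of
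intersecting families~\cite{friedgut}.

\head{Lemma 6.} Let $\cL$ have a cloning isometry $U$, let $P$ be $\mu$-exclusive, and let $p=\|\Phi(P)\|>0$.
Then
\begin{equation}\label{sca}
\text{(a)}\quad\log(1/\mu)\le O\big(\sqrt n\log(4/p)\big).
\end{equation}
If $\|K-\Pi\|\le\kappa$ with $0<\kappa<1$, then also
\begin{equation}\label{scb}
\text{(b)}\quad\log\frac1\kappa\,\log\frac1{e\mu}\le\big(\log n+O(1)\big)\log\frac1p.
\end{equation}
The constants depend only on the cloning isometry and on $\kappa$.

\pf{Proof.} Let $\psi$ be a unit eigenvector of $\Phi(P)$ with eigenvalue $p$, and set $v=PU^{\otimes n}\psi$. This
vector lies in $R\otimes(B\otimes E)^{\otimes n}$. Since $KU=U$, we have $\Pi\ge UU^\dagger$, and thus
\begin{equation}\label{v}
\|v\|^2=p,\qquad\langle v|\Pi^{\otimes n}|v\rangle\ge p^2.
\end{equation}

Let $X=X_B\otimes X_E$ and $Z=Z_B\otimes Z_E$ be products of unitaries on $B^{\otimes n}$ and $E^{\otimes n}$. Put
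$\xi=X_EU^{\otimes n}\psi$ and $\xi'=Z_EU^{\otimes n}\psi$. Moving the swaps through $X_BP$, we find
\begin{equation}
\langle v|X^\dagger K^{\otimes n}Z|v\rangle=\langle F^{\otimes n}\xi|P'(Z_B\otimes X_{B'}^\dagger)P|\xi'\rangle,
\end{equation}
whose modulus is at most $\mu$.

Product unitaries span the operators on a single copy of $B\otimes E$, and $K\ne0$. Hence every operator
$\Theta$ on that space is a finite sum $\sum_tc_tX_t^\dagger KZ_t$, with product unitaries $X_t,Z_t$. Let $\|\Theta\|_*$ be
the infimum of $\sum_t|c_t|$ over such sums. It obeys the triangle inequality, $\|K\|_*\le1$, and
\begin{equation}\label{cross}
|\langle v|\Theta_1\otimes\dots\otimes\Theta_n|v\rangle|\le\mu\prod_i\|\Theta_i\|_*.
\end{equation}
Fix $C\ge1$ that bounds $\|K-\Pi\|_*$ and $\|2\Pi-K\|_*$.

(a) The operator $N=n^{-1}\sum_i(2\Pi_i-1)$, where $\Pi_i$ acts on the $i$-th factor, commutes with $K^{\otimes n}$. Its
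$t$-th power is an average of products of reflections on at most $t$ factors, and $K(2\Pi-1)=2\Pi-K$. So
Eq.~(\ref{cross}) gives $|\langle v|K^{\otimes n}N^t|v\rangle|\le\mu C^t$. The moduli of the coefficients of the Chebyshev
polynomial $T_q$ sum to at most $3^q$. Therefore,
\begin{equation}\label{cheb}
|\langle v|K^{\otimes n}T_q(N+2/n)|v\rangle|\le\mu(3C+6)^q.
\end{equation}
On the range of $\Pi^{\otimes n}$, the operator in Eq.~(\ref{cheb}) equals $T_q(1+2/n)\ge\frac12e^{q/\sqrt n}$. On the
orthogonal complement, $-1\le N\le1-2/n$, so its norm is at most $1$. By Eq.~(\ref{v}), the left-hand
side is at least $\frac12p^2e^{q/\sqrt n}-p$. The choice $q=\lceil\sqrt n\ln(4/p)\rceil$ gives $p\le\mu(3C+6)^q$, which is
Eq.~(\ref{sca}).

(b) Consider the polynomial
\begin{equation}
g(s)=\langle v|\big[\Pi+s(K-\Pi)\big]^{\otimes n}|v\rangle.
\end{equation}
We have $g(0)\ge p^2$. The operators $\Pi$ and $K-\Pi$ have orthogonal supports, so $|g(s)|\le p$ for complex
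$|s|\le1/\kappa$. Each tensor factor equals $K+(s-1)(K-\Pi)$, so Eq.~(\ref{cross}) gives
$|g(s)|\le\mu(1+C|s-1|)^n$.

The map
\begin{equation}
s(\zeta)=\frac{\zeta+\kappa}{\kappa(1+\kappa\zeta)}
\end{equation}
sends the unit disc onto the disc $|s|\le1/\kappa$. It satisfies $s(-\kappa)=0$ and $|s(\zeta)-1|\le2|\zeta|/\kappa$. Thus,
$|g(s(\zeta))|$ is at most $p$ on the unit circle, and at most $e\mu$ on the circle of radius
$\varrho=\kappa/(2Cn)$. Hadamard's three-circle theorem at radius $\kappa$ gives
\begin{equation}
p^2\le(e\mu)^\theta p^{1-\theta},\qquad\theta=\frac{\log\kappa}{\log\varrho}.
\end{equation}
Taking logarithms, we obtain Eq.~(\ref{scb}). $\square$

\pf{Proof of Theorem 2.} Lemma~5 provides a projector with $\log(1/p)\le\log(n+k)+O(1)$ and
$\log(1/\mu)\ge k-2\log(n+k)-O(1)$. Equation~(\ref{sca}) then gives $k=O(\sqrt n\log(n+k))$, which
proves (b). Equation~(\ref{scb}) gives $k\log(1/\kappa)\le[\log(n+k)+O(1)]^2$, which proves (c).

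The upper bound in (a) is the quantum coding theorem~\cite{devetak}. For the lower bound, we turn
Lemma~4 into an ordinary code. Let $\tilde W$ be the Hermitian operator with off-diagonal blocks $W$ and
$W^\dagger$, on a reference of dimension $D=2M$. It has the form
$M^{-1}\sum_{\alpha\beta}|\alpha\rangle\langle\beta|\otimes\tilde Y_{\alpha\beta}$, with Hermitian entries whose squares sum to at
most $2M$. Some pure input gives an output $\rho=\sum_{\alpha\beta}|\alpha\rangle\langle\beta|\otimes\rho_{\alpha\beta}$ with
$\Tr\rho\tilde W\ge2\tau$. Let $\sigma=\sum_\alpha\rho_{\alpha\alpha}$, take inverses on its support, and set
\begin{equation}
\Gamma=\sum_{\alpha\beta}\|\sigma^{-1/4}\rho_{\alpha\beta}\sigma^{-1/4}\|_2^2.
\end{equation}
Since $\|\sigma^{1/4}Y\sigma^{1/4}\|_2^2\le\Tr\sigma Y^2$ for Hermitian $Y$, the Cauchy-Schwarz inequality gives
$4\tau^2\le2\Gamma/M$. The pretty good decoder~\cite{barnum}
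\begin{equation}
X\mapsto\sum_{\alpha\beta}|\alpha\rangle\langle\beta|\,\Tr(\sigma^{-1/2}\rho_{\beta\alpha}\sigma^{-1/2}X)
\end{equation}
is a channel on the support of $\sigma$. It yields a state whose fidelity with the maximally entangled
state is $f=\Gamma/D\ge\tau^2$.

Write the pure input as $(1\otimes I\sqrt\omega)\sum_\alpha|\alpha\alpha\rangle$, where $\omega$ is a density matrix and $I$ an isometry
on its support. Let $A_c$ be Kraus operators of the composition of $I$, the channel and the decoder.
Then $fD=\sum_c|\Tr A_c\sqrt\omega|^2$. Write $\sqrt\omega=\int_0^\infty P_t\,dt$, where $P_t$ projects onto the eigenvalues
of $\sqrt\omega$ above $t$. Let $r_t$ be its rank, and let $f_t=r_t^{-2}\sum_c|\Tr A_cP_t|^2\le1$ be the entanglement
fidelity on its range. The triangle inequality gives
\begin{equation}
\sqrt{fD}\le\int r_t\sqrt{f_t}\,dt.
\end{equation}
Any $r$ eigenvalues of $\sqrt\omega$ sum to at most $\sqrt r$. So the values of $t$ with $r_t\le fD/4$ contribute at
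most $\sqrt{fD}/2$, while $\int r_t\,dt\le\sqrt D$. Hence some $t$ has $r_t>fD/4$ and $f_t\ge f/4$. This is a code
for $k-O(\log(n+k))$ qubits with entanglement fidelity $\Omega((n+k)^{-2})$.

For a degradable channel, the fidelity of all codes with rate at least $Q+\epsilon$ decays exponentially
in $n$, for each fixed $\epsilon>0$~\cite{kondra}. So $n=\lfloor k/(Q+2\epsilon)\rfloor$ uses do not suffice for large $k$. This
proves (a). $\square$

\pf{Proof of Eq.~(\ref{kappa}).} Let $\kappa=\eta/(1-\eta)$. For the erasure channel, in any dimension, let $G$ be
the direct sum of $A$ and the span of two labels $L,R$, which $F$ exchanges. Take
\begin{multline}
U|\psi\rangle=\sqrt\eta\,\big(|\psi,e,L\rangle+|e,\psi,R\rangle\big)\\
+\sqrt{1-2\eta}\,|e,e,\psi\rangle.
\end{multline}
The space $E$ is spanned by $|e,L\rangle$ and the vectors
$|\epsilon_\psi\rangle=\sqrt\kappa|\psi,R\rangle+\sqrt{1-\kappa}|e,\psi\rangle$. On each pair $|\psi,e,L\rangle$, $|e\rangle|\epsilon_\psi\rangle$, the
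operator $K$ acts as
\begin{equation}\label{block}
\begin{pmatrix}0&\sqrt\kappa\\ \sqrt\kappa&1-\kappa\end{pmatrix},
\end{equation}
with eigenvalues $1$ and $-\kappa$. It annihilates the remaining vectors, $|e,e,L\rangle$ and $|\psi'\rangle|\epsilon_\psi\rangle$ with
$\psi'\in A$.

For amplitude damping, let $G$ be a qubit on which $F$ acts trivially. Take $U|0\rangle=|000\rangle$ and
\begin{equation}
U|1\rangle=\sqrt\eta\,\big(|100\rangle+|010\rangle\big)+\sqrt{1-2\eta}\,|001\rangle.
\end{equation}
Now $E$ is spanned by $|00\rangle$ and $|\epsilon\rangle=\sqrt\kappa|10\rangle+\sqrt{1-\kappa}|01\rangle$. The operator $K$ fixes $|000\rangle$, acts
as the matrix~(\ref{block}) on $|100\rangle$, $|0\rangle|\epsilon\rangle$, and multiplies $|1\rangle|\epsilon\rangle$ by $\kappa$. $\square$

\pf{Proof of Theorem 3.} The channel $\cL_\eta$ is obtained by processing the output of the erasure channel on
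$A$. So Theorem~2(c), Eq.~(\ref{kappa}) and Lemma~2 prove (a), in any dimension.

For (b), we claim that the Choi matrix $J$ of $\cL$ is a real linear combination of projectors onto
product vectors in its range. This is clear if $J$ has full rank, in any dimension. For a qubit
channel without a coherent vacuum, there are two other cases.

Suppose that the kernel of $J$ contains a product vector. Then, in suitable bases,
$\cL(|0\rangle\langle0|)=|v_0\rangle\langle v_0|$. Complete positivity gives $\cL(|1\rangle\langle0|)|v_1\rangle=0$. Since Eq.~(\ref{vac})
fails, $\cL(|1\rangle\langle0|)$ is a multiple of $|v_0\rangle\langle v_0|$. The partial transpose of $J$ on the input then differs
from $J$ only by a phase rotation of the input basis, so it is positive. Hence $J$ is
separable~\cite{ppt}, and the claim holds.

Suppose instead that the kernel is nonzero and contains no product vector. Every two-dimensional
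subspace of $\mathbb C^2\otimes\mathbb C^2$ contains one, so the kernel is spanned by an entangled vector. An
invertible map on one factor then takes the range of $J$ to the symmetric subspace. The projectors
onto the vectors $u\otimes u$ span the Hermitian operators on that subspace, and the claim holds again.

The claim means that $\cL(\rho)=\sum_zc_z\langle a_z|\rho|a_z\rangle\,|b_z\rangle\langle b_z|$, a finite sum with real $c_z$ and unit
vectors $a_z,b_z$, in which each $|b_z\rangle\langle a_z|$ lies in the span of the Kraus operators. So
$|b_z\rangle\langle a_z|=(1\otimes\langle e_z|)V$ for some vector $e_z$ of the environment. For a small $w>0$, take
$G_z=w|a_z\rangle\langle a_z|$ and $D_z=(c_z/w)|b_z\rangle\langle b_z|$, and complete the POVM by one outcome with $D_z=0$. Since
\begin{equation}
\langle b_z|X|b_z\rangle\langle a_z|\psi\rangle=\langle b_z\otimes e_z|XV\psi\rangle,
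\end{equation}
Eq.~(\ref{dom}) holds with $\Lambda=\max\{1,w^{-1}\sum_zc_z^2\|e_z\|^2\}$. Lemma~3 applies with $\eta_0=1/\Lambda$. The bound
on the overhead follows from the classical one-way lower bound $\Omega(2^{k/2})$ for Boolean hidden
matching~\cite{gavinsky}. $\square$

\end{document}
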